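# Subgoal Trees for Multi-Stage Planning: Compact Foundation Policies in Every Finite Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every finite controlled Markov process admits a compact, near-optimal foundation policy for behavior-regularized goal reaching. Earlier guarantees require linear latent dynamics, an embeddable geometry, or mixing. Ours holds for arbitrary stochastic dynamics, behavior policies, and discount factors. With $n$ states, action set $\mathcal A$, and inverse temperature $\beta$, we give each goal a list of $O(\log n)$ subgoals and each state a library of $|\mathcal A|(\beta\log(n|\mathcal A|)/\epsilon)^{O(\beta)}$ skills. An agent that pursues the first subgoal on its list for which the current state has a skill is $\epsilon$-optimal for every start and every goal. None of these bounds depends on the horizon. The proof rests on two structural results. The optimal value functions of all goals have only near-linearly many distinguishable profiles on any $k$ states. Optimal skills with close action values can be interchanged without errors accumulating over time. We also show that exponential dependence on $\beta$ is necessary, and that log-linear policies can require dimension $\Omega(n)$ even at $\beta=1$.

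## 1 Introduction

A foundation policy is prepared once from reward-free experience and then directed to goals chosen at deployment [1, 2]. On $n$ states, one can always do this by storing $n$ goal-specific action distributions at every state. The approach is attractive because far less should suffice: many goals should share a skill until the agent is close to them, and a planner should be able to compose the shared skills. Boock, Akgül, Çelikok, and Kandemir [1] pursue this idea by combining a hitting-time representation with multi-stage planning. Their theory evaluates a fixed policy under approximately linear latent dynamics, and its error bound grows with the effective horizon. They list representability in nonlinear environments and sensitivity to the horizon among their open questions. We address the control problem behind both: *does every environment admit a small set of skills from which short plans reach all goals near-optimally?*

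Existing guarantees fall into three families, illustrated in Table 1. *Representation results* assume a favorable geometry or factorization [1, 2], or derive low rank for a fixed policy from local mixing [3]. *Landmark results* bound errors in terms of a covering of the state space [4, 5], which can contain almost every state when the dynamics are irreversible. *Composition results* bound the loss from reusing given skills [6, 7], but do not show that few skills suffice. Compact routing does provide small tables, for deterministic networks that are undirected or judged by round-trip distance [8, 9]. A link between information regularization and subgoals has also been observed empirically [10, 11]. We know of no earlier horizon-free polylogarithmic bound for control in general stochastic environments.

**Table 1.** Guarantees for reusable goal-reaching representations.

| Work | Structure assumed | Object controlled |
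|---|---|---|
| HILP [2] | Deterministic dynamics, accurate Euclidean embedding | Goal-reaching policy |
| IEL [1] | Latent linear closure | Hitting times of a fixed policy |
| Shifted successor measures [3] | Local mixing | Shifted values of a fixed policy |
| Landmark graphs [5] | Local accuracy and coverage | Distance estimates |
| **This work** | **Finiteness** | **Regularized optimal policies for all goals** |

We answer the question affirmatively for goal reaching with a Kullback–Leibler (KL) penalty toward the behavior policy (Theorem 2.2). The penalty is a quantitative version of the in-distribution criterion of [1], and its strength governs the memory required. With two actions and fixed accuracy, $n^{o(1)}$ skills per state suffice whenever $\beta=o(\log n/\log\log n)$. At $\beta=2\log_2 n$, every local scheme needs $\Omega(\sqrt n)$ bits at some state or goal (Theorem 3.3).

The new ingredients are a horizon-free interchange theorem (Theorem 3.1) and a packing theorem for optimal value functions (Theorem 3.2). The latter relies on a non-separation estimate for arbitrary Markov chains (Lemma B.4). We turn these results into a planner using the reweighting method of Chazelle and Welzl [12]. The resulting decision rule is a stochastic-control counterpart of Tsuchiya's landmark hierarchy [13].

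## 2 Foundation Policies from Subgoal Trees

### 2.1 Problem statement

Let $(\mathcal X,\mathcal A,\mathcal P)$ be a finite *controlled Markov process* (CMP), with $n=|\mathcal X|\ge2$ and $N=n|\mathcal A|$. Fix a stationary behavior policy $\pi_B$, a discount $\gamma\in(0,1)$, and an inverse temperature $\beta\ge1$. Let $T_g$ be the hitting time of $g\in\mathcal X$. A possibly history-dependent policy $\pi$, with action distribution $\pi_t$ at time $t$, has return

$$
J_g^\pi(x)=\mathbb E_x^\pi\Big[\gamma^{T_g}-\frac1\beta\sum_{t<T_g}\gamma^t\,\mathrm{KL}\big(\pi_t\,\|\,\pi_B(\cdot|x_t)\big)\Big].
$$

Maximizing the first term is equivalent to minimizing the discounted hitting time $(1-\gamma^{T_g})/(1-\gamma)$ used by the algorithm of [1].

Write $\mathcal PU(x,a)=\sum_{x'}\mathcal P(x'|x,a)U(x')$ and

$$
\mathcal TU(x)=\max_{p\in\Delta(\mathcal A)}\Big\{\gamma\sum_a p(a)\,\mathcal PU(x,a)-\frac1\beta\mathrm{KL}\big(p\,\|\,\pi_B(\cdot|x)\big)\Big\}.
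$$

By the standard theory of regularized decision processes [14], the optimal return $V_g$ takes values in $[0,1]$ and satisfies $V_g(g)=1$ and $V_g=\mathcal TV_g$ off $g$. It is attained by

$$
\pi_g(a|x)\propto\pi_B(a|x)\,e^{\beta Q_g(x,a)},\qquad Q_g=\gamma\,\mathcal PV_g .
$$

We use this formula at every state, including $g$, and call $\pi_g$ the *skill* of $g$. A family of policies $(\hat\pi_g)_{g\in\mathcal X}$ is *$\epsilon$-optimal* if $J_g^{\hat\pi_g}(x)\ge V_g(x)-\epsilon$ for all $x$ and $g$.

**Definition 2.1 (Subgoal tree).** A subgoal tree is a rooted tree on $\mathcal X$ together with a *library* $S(x)\subseteq\mathcal X$ for each state $x$. Every library contains the root. The *plan* of $g$ is the path from $g$ to the root, and $s(x,g)$ is the first element of this plan that lies in $S(x)$. The associated foundation policy is

$$
\hat\pi_g(\cdot|x)=\pi_{s(x,g)}(\cdot|x).
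$$

State $x$ stores only the action distributions $\pi_s(\cdot|x)$ for $s\in S(x)$. Each decision uses this library and the plan of the goal, with no access to the dynamics.

### 2.2 The Methodology: Sharing Skills across Goals

The main result states that short plans and small libraries always suffice.

**Theorem 2.2 (Existence of compact foundation policies).** There is an absolute constant $c$ with the following property. For every finite CMP, every $\pi_B$, $\gamma$, and $\beta$ as above, and every $\epsilon\in(0,1/2]$, there is a subgoal tree of depth at most $L=\lceil\log_{4/3}n\rceil$ whose foundation policy is $\epsilon$-optimal and whose libraries satisfy

$$
|S(x)|\le|\mathcal A|\Big(\frac{\beta\log_2N}{\epsilon}\Big)^{c\beta}\qquad\text{for all }x\in\mathcal X .
$$

Given the functions $Q_g$, the tree can be computed in time polynomial in $N$.

The bound holds even when $\Theta(n)$ goals have substantial value at the same state and trajectories are arbitrarily long. It also gives a guarantee for the unpenalized objective, and a linear readout with a sparse task identifier.

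**Corollary 2.3.**

(i) Let $\kappa\ge1$ and apply Theorem 2.2 with $\beta=\kappa/\epsilon$. For all $x,g$ and every policy $\pi$ with $\mathbb E_x^\pi\sum_{t<T_g}\gamma^t\mathrm{KL}(\pi_t\|\pi_B(\cdot|x_t))\le\kappa$,

$$
\mathbb E_x^{\hat\pi_g}[\gamma^{T_g}]\ge\mathbb E_x^\pi[\gamma^{T_g}]-2\epsilon .
$$

(ii) The foundation policy has the form $\hat\pi_g(a|x)\propto\pi_B(a|x)\exp\langle\phi(x,a),\omega(g)\rangle$, where $\phi(x,a)\in\mathbb R^{\mathcal X}$ is supported on $S(x)$ and $\omega(g)\in\{0,1\}^{\mathcal X}$ has at most $L+1$ ones.

### 2.3 The Algorithm: Subgoal Tree Construction

The algorithm has four components. Its tolerance is $\zeta=\epsilon/(16\beta L^2)$.

(i) **Disagreement sets.** For goals $g,g'$, compute $D(g,g')=\{(x,a):|Q_g(x,a)-Q_{g'}(x,a)|>\zeta\}$. Give each state-action pair weight one, and declare all goals active.

(ii) **Weighted pairing.** Work in rounds until one active goal remains, which becomes the root. A round that begins with $q$ active goals makes $\lceil q/4\rceil$ pairings. Each pairing selects two active goals, neither yet used in this round, whose disagreement set has the least total weight. It makes one the parent of the other, deactivates the child, and doubles the weights in their disagreement set.

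(iii) **Library extraction.** Put the root in every library. Put any other goal $s$ in $S(x)$ if $(x,a)\in D(s,\mathrm{parent}(s))$ for some $a$.

(iv) **Multi-stage planning.** At deployment, read off the plan of $g$ and act as in Definition 2.1.

## 3 Theoretical Analysis

The analysis has two parts. The first shows that the planner is accurate. The second shows that its libraries are small and gives limits on further compression.

### 3.1 Consistency Analysis

If action values are perturbed by $\delta$, the usual soft suboptimality bound [15] allows a loss of order $\beta\delta^2/(1-\gamma)$. The horizon factor disappears when the perturbed values are the optimal values of a few other goals.

**Theorem 3.1 (Horizon-free interchange).** Let $L\ge1$, let $g,s_1,\dots,s_L$ be goals, and let $\delta>0$ satisfy $8\beta\delta L\le1$. Let $\pi$ be a stationary policy. Suppose that for each $x\ne g$ there is $s\in\{g,s_1,\dots,s_L\}$ with

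$$
\pi(\cdot|x)=\pi_s(\cdot|x)\quad\text{and}\quad\max_a|Q_g(x,a)-Q_s(x,a)|\le\delta .
$$

Then $J_g^\pi\ge V_g-16\beta\delta L$ at every state.

The policy may switch skills any number of times. The loss at each step is bounded by a variance, and a concave function of $(V_g,V_s)$ pays for all these variances together. The argument is related to total-variance bounds in reinforcement learning [16] and to Caccioppoli's inequality.

### 3.2 Capacity Analysis

A general family of $[0,1]$-valued functions can have exponentially many distinguishable restrictions to $k$ points. Optimal goal-reaching values have only near-linearly many.

**Theorem 3.2 (Few value profiles).** There is an absolute constant $c_1$ with the following property. Let $\zeta\in(0,1/2]$ and fix $k\ge1$ state-action pairs. Every set of more than $\zeta^{-c_1\beta}\,k\log_2(2k)$ goals contains distinct $g,g'$ such that $|Q_g-Q_{g'}|\le\zeta$ at all $k$ pairs.

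This bound does not involve $n$, $|\mathcal A|$, or $\gamma$. The difficulty is that the Bellman equation is nonlinear and each goal induces its own Markov chain. Two goals can have identical hitting probabilities from the $k$ pairs under $\pi_B$ and yet respond differently to control. We therefore find two goals whose time-reversed behavior trajectories cannot be kept apart by *any* partition of a suitable set of states. We then partition that set according to the ratio of their optimal values.

For the lower bounds, a *$b$-bit local scheme* assigns, in each environment, a $b$-bit string to every state and to every goal. An environment-independent rule must recover a most likely first action of the policy from the names and strings of the start and the goal. The policy is otherwise unrestricted. With two actions, a subgoal tree of depth $L$ gives such a scheme with $b=O((L+\max_x|S(x)|)\log n)$.

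**Theorem 3.3 (Limits of compression).** Consider deterministic CMPs with two actions and uniform $\pi_B$.

(i) Let $\beta\ge8$ and $n\ge2^{\beta/2}$, and let $\gamma$ be sufficiently close to one. Every $b$-bit local scheme that is $1/4$-optimal on all such CMPs with $n$ states has $b\ge2^{\beta/4-3}$.

(ii) Let $\beta=1$. For every $k\ge2$ there are a discount and such a CMP with $3k$ states in which every $10^{-3}$-optimal family of the form

$$
\hat\pi_g(a|x)\propto\pi_B(a|x)\exp\langle\phi(x,a),\omega(g)\rangle,\qquad\phi(x,a),\,\omega(g)\in\mathbb R^d,
$$

has $d\ge k/2$.

Part (i) shows that the exponential dependence on $\beta$ in Theorem 2.2 is necessary. Part (ii) includes softmax policies whose scores are linear in an expected latent displacement. It shows that sparsity in Corollary 2.3(ii) cannot be replaced by low dimension.

## 4 Open Questions and Scientific Impact

Skill sharing across goals is thus a consequence of the Markov property and behavior regularization alone. It requires neither a latent linear model nor a short horizon.

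The result has limits. It concerns representation and planning: the construction reads the optimal action values of all goals, so it is not a goal-agnostic training procedure in the sense of [1]. Learning the libraries directly from trajectories remains open. The proof gives a very large constant $c$, and we make no empirical claim. Start-goal pairs that the behavior policy almost never connects have small regularized value, so the guarantee is informative for them only at large $\beta$. Finally, it is open whether the library bound can be improved to $|\mathcal A|\,\epsilon^{-O(\beta)}(\log N)^{O(1)}$, which would remove the $\log\log n$ gap in the threshold for $\beta$.

## Appendix A. Basic Potential Theory Concepts

**Discounting as killing.** After each action, let the process die with probability $1-\gamma$, and give value functions the value zero after death. Then $J_g^\pi$ is the probability of reaching $g$ minus $1/\beta$ times the expected total divergence. Lifetimes have geometric tails, which justifies optional stopping below. For $x\ne g$ and any action distribution $p$, the Gibbs variational formula gives

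$$
V_g(x)-\Big[\sum_ap(a)Q_g(x,a)-\frac1\beta\mathrm{KL}(p\|\pi_B(\cdot|x))\Big]=\frac1\beta\mathrm{KL}(p\|\pi_g(\cdot|x)).\tag{1}
$$

**Green functions.** Let $P(x,z)=\gamma\sum_a\pi_B(a|x)\mathcal P(z|x,a)$ be the killed behavior kernel, with law $\mathbb P_x$. Let $G=\sum_{t\ge0}P^t$ and

$$
h(x,g)=\mathbb P_x(T_g<\infty)=G(x,g)/G(g,g).
$$

For $A\subseteq\mathcal X$, let $T_A$ be the first time $t\ge0$ in $A$. Let $G_A(x,g)$ be the expected number of visits to $g$ strictly before $T_A$. Since $\pi_B$ pays no penalty, $V_g\ge h(\cdot,g)$.

**Supersolutions.** A function $U\ge0$ is a *supersolution* if $U\ge\mathcal TU$ everywhere. Taking $p=\pi_B(\cdot|x)$ shows that such a function satisfies $U\ge PU$. Each $V_g$ is a supersolution. The operator $\mathcal T$ is convex, with $\mathcal T0=0$ and $\mathcal T(U+b)=\mathcal TU+\gamma b$ for constants $b$. Hence $\theta V_g$ and $V_g+b$ are supersolutions for $\theta\in[0,1]$ and $b\ge0$.

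**Time reversal.** Fix a set $Y$ of $k$ states, and put

$$
m(x)=\sum_{y\in Y}G(y,x),\qquad w(x)=\sum_{y\in Y}h(y,x)=\frac{m(x)}{G(x,x)} .
$$

The *reversed chain* on $\{m>0\}$ has kernel $\hat P(x,z)=m(z)P(z,x)/m(x)$. Since $m=\mathbf 1_Y+mP$, it dies at $x$ with probability $\mathbf 1_Y(x)/m(x)$. A path from $y\in Y$ to $g$ with $P$-weight $p$ is therefore traversed backward, and followed by death, with probability $p/m(g)$. Summing over paths gives

$$
\hat{\mathbb P}_g(\text{dies at }y\text{ and never visits }A)=\frac{G_A(y,g)}{w(g)\,G(g,g)} .\tag{2}
$$

In particular, the reversed chain dies almost surely, and its place of death has the *exit law*

$$
\nu_g(y)=h(y,g)/w(g),\qquad y\in Y.
$$

Its Green function is $\hat G(g,z)=m(z)G(z,g)/m(g)$, so its hitting probabilities are

$$
\hat h(g,z)=\frac{w(z)\,G(z,g)}{m(g)}=\frac{w(z)}{w(g)}\,h(z,g).\tag{3}
$$

The rows of $G$ sum to $1/(1-\gamma)$, so $(1-\gamma)m/k$ is a probability distribution. By (3), the reversed chain started from this distribution visits $z$ with probability $w(z)/k$.

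**Huber function.** Let $H_\delta(t)=t^2/2$ for $|t|\le\delta$, and $H_\delta(t)=\delta|t|-\delta^2/2$ otherwise. This function is convex and differentiable, with $|H_\delta'|\le\delta$ and $0\le H_\delta(t)\le\delta|t|$.

## Appendix B. Auxiliary Lemmata

In the first two lemmas, fix $\xi\in(0,1/2]$ and put

$$
j=\lceil\log_2(2/\xi)\rceil,\qquad\eta_0=\tfrac12\,\xi\,e^{-5\beta j}.\tag{4}
$$

The first lemma is an argument of John–Nirenberg type.

**Lemma B.1 (Change of measure).** Let $E$ be an event determined by the trajectory up to $T_g$ or death. If $\mathbb P_x(E)\le\eta_0$, then $\mathbb P_x^{\pi_g}(E)\le\xi$.

*Proof.* Work under $\pi_g$. Let $\Lambda_t$ be the log-likelihood ratio of the stopped trajectory under $\pi_g$ relative to $\pi_B$. Its increments $\beta(Q_g-V_g)$ lie in $[-\beta,\beta]$. Let $\tau$ be the first time that $\Lambda_t\ge4\beta$, or the end of the trajectory if there is no such time.

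Since $V_g\ge0$, the expected total divergence is at most $\beta$, so $\mathbb E\Lambda_\tau\le\beta$. Also $\mathbb E\Lambda_\tau^-\le\mathbb Ee^{-\Lambda_\tau}\le1$. Thus $\Lambda$ reaches $4\beta$ with probability at most $(\beta+1)/(4\beta)\le1/2$, and at that time it is below $5\beta$.

This holds from every start. By the strong Markov property, $\Lambda$ reaches $5\beta j$ with probability at most $2^{-j}$. Therefore $\mathbb P_x^{\pi_g}(E)\le2^{-j}+e^{5\beta j}\,\mathbb P_x(E)\le\xi$. ∎

**Lemma B.2 (Comparison).** Let $U$ be a supersolution with $U\ge V_g$ on $A$. If $G_A(x,g)\le\xi\eta_0\,G(g,g)$, then $V_g(x)\le U(x)+\xi$.

*Proof.* Off $g$, the distribution $\pi_g$ attains the maximum in $\mathcal TV_g$ and is a feasible choice in $\mathcal TU$. The penalties cancel on subtraction, so $(V_g-U)(x_t)$ is a bounded submartingale under $\pi_g$ until $T_g$. Stopping at $T_A\wedge T_g$ or death gives

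$$
V_g(x)-U(x)\le\mathbb P_x^{\pi_g}(T_g<T_A)\,\big(1-U(g)\big).
$$

We are done if $1-U(g)\le\xi$, so assume otherwise. Since $U\ge PU$, and $U\ge h(\cdot,g)$ on $A$,

$$
U(g)\ge\mathbb E_g\big[h(x_{T_A},g);\,T_A<\infty\big]=1-\frac{G_A(g,g)}{G(g,g)} .
$$

Hence $G_A(g,g)>\xi\,G(g,g)$. It follows that $\mathbb P_x(T_g<T_A)=G_A(x,g)/G_A(g,g)\le\eta_0$, and Lemma B.1 completes the proof. ∎

The next two lemmas build on the entropy method for random walks [17, 18].

**Lemma B.3 (Packing of exit laws).** Let $u,\eta>0$. Let $Z$ be a set of states such that $w(z)\ge u$ for all $z\in Z$, and $u\|\nu_z-\nu_{z'}\|_\infty>\eta$ for all distinct $z,z'\in Z$. Then $|Z|\le k/u+2k/\eta^2$.

*Proof.* Start the reversed chain $(\hat x_t)$ from $(1-\gamma)m/k$, and let $N_Z$ be the number of distinct elements of $Z$ that it visits. Then $\mathbb EN_Z\ge|Z|u/k$.

Let $\mu_t$ be the conditional law of the place of death given the history up to time $t$. It is a martingale, equal to $\nu_{\hat x_t}$ while the chain is alive. The function $\Psi(\mu)=\sum_yH_{1/u}(\mu(y))$ is convex and takes values in $[0,1/u]$ on probability vectors.

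Let $\tau_i$ be the time of the first visit to the $i$-th distinct element of $Z$, or the time of death if there is none. By optional stopping,

$$
\mathbb E\big[\Psi(\mu_{\tau_{i+1}})-\Psi(\mu_{\tau_i})\big]=\mathbb E\big[\Psi(\mu_{\tau_{i+1}})-\Psi(\mu_{\tau_i})-\langle\nabla\Psi(\mu_{\tau_i}),\mu_{\tau_{i+1}}-\mu_{\tau_i}\rangle\big].
$$

The integrand on the right is nonnegative. When $N_Z\ge i+1$, both vectors have all coordinates in $[0,1/u]$. The integrand then equals $\frac12\|\mu_{\tau_{i+1}}-\mu_{\tau_i}\|_2^2$, which exceeds $\eta^2/(2u^2)$. Summing over $i\ge1$ gives $\mathbb EN_Z\le1+2u/\eta^2$. Comparing the two bounds on $\mathbb EN_Z$ proves the claim. ∎

**Lemma B.4 (An inseparable pair).** Let $r\ge12$ be an integer and $M=10^{20r}$. Consider a finite Markov chain that dies almost surely, and a set $C$ of $M$ of its states. Suppose that, from some start in $C$, the expected number of distinct states of $C$ visited is at least $\sqrt M$. Then there are distinct $g,g'\in C$ such that, whenever $A\cup A'=C$,

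$$
\min\big\{\Pr\nolimits_g(\text{never visit }A),\ \Pr\nolimits_{g'}(\text{never visit }A')\big\}\le e^{-r/16}.
$$

*Proof.* We gain a constant factor at each of $r$ time scales, in the manner of De Giorgi's oscillation argument. An entropy potential selects the states at which the gain occurs.

Let $R$ be the kernel on $C\cup\{\dagger\}$ that records the next visited element of $C$ different from the current one. It moves to the absorbing state $\dagger$ if there is none. For $B\subseteq C$, let $f_B(z)$ be the probability that the $R$-chain from $z$ lies in $B\cup\{\dagger\}$ at all times. Then $f_B\le Rf_B$, and $f_B$ vanishes outside $B\cup\{\dagger\}$. It suffices to find distinct $g,g'\in C$ with $f_B(g)^2f_{B'}(g')^2\le e^{-r/4}$ for all disjoint $B,B'\subseteq C$, and then to take $B=C\setminus A$ and $B'=C\setminus A'$.

*Step 1: barriers.* Call $\psi:C\cup\{\dagger\}\to[1,\infty)$ an *$i$-barrier* if $\psi(\dagger)\ge e^r$ and, for all disjoint $B,B'\subseteq C$, there are integers $i_1,i_2\ge0$ with $i_1+i_2=i$ such that

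$$
f_B^2\le2^{-i_1}\psi\quad\text{and}\quad f_{B'}^2\le2^{-i_2}\psi .
$$

Given an $i$-barrier $\psi$, an integer $t\ge0$, and a probability measure $\sigma$, define

$$
\Delta(z)=\|R^t(z,\cdot)-\sigma\|_{\mathrm{TV}},\qquad\psi^+(z)=R^t\psi(z)\,\big(1+2\sigma(\dagger)+2\Delta(z)\big).\tag{5}
$$

We claim that $\psi^+$ is an $(i+1)$-barrier. By Cauchy–Schwarz,

$$
f_B(z)^2\le\big(R^tf_B(z)\big)^2\le R^t(z,B\cup\{\dagger\})\;2^{-i_1}R^t\psi(z),
$$

and likewise for $B'$. One of the two sets, say $B$, has $\sigma(B)\le1/2$. For this set, $R^t(z,B\cup\{\dagger\})\le\frac12(1+2\sigma(\dagger)+2\Delta(z))$, so its exponent increases by one. For the other set, bound the probability by one. This proves the claim.

*Step 2: a potential.* Put $K=10^9$, $\lambda=10^{-4}$, and $t_0=K^r$. Let $\mu_0$ be uniform on $C\cup\{\dagger\}$, and define the probability measure

$$
\mu=\frac1{t_0+1}\sum_{s\ge0}\Big(\frac{t_0}{t_0+1}\Big)^s\mu_0R^s .
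$$

Then $\mu\ge M^{-2}$ pointwise, and $\mu R^t\le e\mu$ for $t\le t_0$. Together with data processing, these bounds show that every probability measure $\rho$ satisfies

$$
0\le\lambda\,\mathrm{KL}(\rho\|\mu)\le r/100,\qquad\mathrm{KL}(\rho R^t\|\mu)\le\mathrm{KL}(\rho\|\mu)+1\quad(t\le t_0).\tag{6}
$$

Define

$$
\Phi(\psi,x,t)=\ln R^t\psi(x)-\lambda\,\mathrm{KL}\big(R^t(x,\cdot)\,\|\,\mu\big).
$$

Since $1+0.11r\le r/5$ and $\psi(\dagger)\ge e^r$, every barrier satisfies

$$
\Phi(\psi,x,t)\le1+r/10\ \Longrightarrow\ R^t\psi(x)\le e^{r/5}\ \text{ and }\ R^t(x,\dagger)\le1/100.\tag{7}
$$

*Step 3: descent through scales.* For $i=0,\dots,r$ we construct an $i$-barrier $\psi_i$ and a state $x_i$ with

$$
\Phi(\psi_i,x_i,K^{r-i})\le1+i/10 .
$$

Let $\psi_0$ equal $1$ on $C$ and $e^r$ at $\dagger$. Some $x_0\in C$ has $R^{t_0}(x_0,\dagger)\le10^{-r}$. Otherwise the expected absorption time from every state would be below $10^rt_0=\sqrt M$, contrary to the hypothesis. Thus $\Phi(\psi_0,x_0,t_0)\le\ln2$.

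For the inductive step, put $\psi=\psi_i$ and $\ell=K^{r-i-1}$. We maintain a state $x$ and a multiple $t$ of $\ell$ with $\Phi(\psi,x,t+\ell)\le1+i/10$. Initially $x=x_i$ and $t=(K-1)\ell$. For the current pair, define

$$
\rho=R^\ell(x,\cdot),\qquad\sigma=\rho R^t,\qquad\tilde\rho(z)=\frac{\rho(z)\,R^t\psi(z)}{R^{t+\ell}\psi(x)},
$$

and form $\psi^+$ by (5). Then

$$
R^\ell\psi^+(x)=R^{t+\ell}\psi(x)\,\big(1+2\sigma(\dagger)+2\,\mathbb E_{\tilde\rho}\Delta\big).
$$

Using (6) and (7), we obtain

$$
\Phi(\psi^+,x,\ell)\le\Phi(\psi,x,t+\ell)+\lambda+0.02+2\,\mathbb E_{\tilde\rho}\Delta.\tag{8}
$$

Expanding the definition of $\Phi$ gives the identity

$$
\Phi(\psi,x,t+\ell)-\mathbb E_{z\sim\rho}\Phi(\psi,z,t)=\mathrm{KL}(\rho\|\tilde\rho)+\lambda\,\mathbb E_{z\sim\rho}\mathrm{KL}\big(R^t(z,\cdot)\,\|\,\sigma\big).\tag{9}
$$

We proceed according to three cases.

- Suppose $t>0$ and (9) is at most $\lambda^2$. Pinsker's and Jensen's inequalities give $\mathbb E_{\tilde\rho}\Delta\le\mathbb E_\rho\Delta+\|\rho-\tilde\rho\|_{\mathrm{TV}}\le\sqrt{\lambda/2}+\lambda<0.01$. The increase in (8) is below $1/10$. Take $\psi_{i+1}=\psi^+$ and $x_{i+1}=x$.
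- Suppose $t>0$ and (9) exceeds $\lambda^2$. Some $z$ has $\Phi(\psi,z,t)<\Phi(\psi,x,t+\ell)-\lambda^2$. Replace $(x,t)$ by $(z,t-\ell)$ and repeat.
- Suppose $t=0$. The potential has already fallen by more than $(K-1)\lambda^2>9$, while the increase in (8) is below $3$. Take $\psi_{i+1}=\psi^+$ and $x_{i+1}=x$.

This completes the induction.

*Step 4: the pair.* Let $g=x_r$. By (7), $R\psi_r(g)\le e^{r/5}$. Choose $g'$ with $R(g,g')>0$ and $\psi_r(g')\le e^{r/5}$. Neither state is $\dagger$, since $\psi_r(\dagger)\ge e^r$. They are distinct, since $R(g,g)=0$. For disjoint $B,B'$, the inequality $f_B(g)^2\le R(f_B^2)(g)$ and the barrier property give

$$
f_B(g)^2f_{B'}(g')^2\le2^{-r}e^{2r/5}\le e^{-r/4}.\qquad∎
$$

## Appendix C. Main Results

### C.1 Proof of Theorem 3.1

Define a smoothed minimum by

$$
\chi(v,u)=\frac{v+u}2-\frac{H_\delta(v-u)}{2\delta}.
$$

It is concave and nondecreasing in each argument. It satisfies $\chi(0,0)=0$ and $\chi(v+b,u+b)=\chi(v,u)+b$. Put $U_i=\chi(V_g,V_{s_i})$, which takes values in $[0,1]$.

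Fix $x\ne g$. Write $\mathbb E_a$ for expectation under $\pi(\cdot|x)$, and let $\mathrm{cost}(x)=\beta^{-1}\mathrm{KL}(\pi(\cdot|x)\|\pi_B(\cdot|x))$. The affine evaluation operator of $\pi$ is

$$
\mathcal BU(x)=\gamma\,\mathbb E_a\mathcal PU(x,a)-\mathrm{cost}(x).
$$

For every goal $s$ we have $\mathcal BV_s(x)\le\mathcal TV_s(x)\le V_s(x)$. Apply Jensen's inequality first over the next state, including death, and then over the action. At $x$ this gives

$$
\mathcal BU_i\le\mathbb E_a\chi(Q_g,Q_{s_i})-\mathrm{cost}\le\chi(\mathbb E_aQ_g,\mathbb E_aQ_{s_i})-\mathrm{cost}=\chi(\mathcal BV_g,\mathcal BV_{s_i})\le U_i.\tag{10}
$$

Let $s$ be the goal whose skill is used at $x$, and put $W(a)=Q_g(x,a)-Q_s(x,a)$. Suppose that $s=s_i$. Since $|W|\le\delta$, only the quadratic part of $H_\delta$ enters the second inequality in (10). That inequality therefore has gap exactly $\mathrm{Var}_a(W)/(4\delta)$. Consequently

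$$
\sum_i(U_i-\mathcal BU_i)(x)\ge\frac{\mathrm{Var}_a(W)}{4\delta}.\tag{11}
$$

If $s=g$, then $W=0$ and (11) follows directly from (10).

Next, $\pi_g(\cdot|x)\propto\pi_s(\cdot|x)e^{\beta W}$, and $\beta|W-\mathbb E_aW|\le2\beta\delta\le1$. By (1) and the bound $e^t\le1+t+t^2$ for $|t|\le1$,

$$
(V_g-\mathcal BV_g)(x)=\frac1\beta\ln\mathbb E_ae^{\beta(W-\mathbb E_aW)}\le\beta\,\mathrm{Var}_a(W).\tag{12}
$$

Set $\alpha=8\beta\delta$ and $F=(1+\alpha L)V_g-\alpha\sum_iU_i$. The coefficients sum to one and $\alpha L\le1$, so (11) and (12) yield

$$
(\mathcal BF-F)(x)\ge\Big(\frac\alpha{4\delta}-2\beta\Big)\mathrm{Var}_a(W)=0 .
$$

Off $g$ we also have $J_g^\pi=\mathcal BJ_g^\pi$. Hence $(F-J_g^\pi)(x)\le\gamma\max(F-J_g^\pi)$ for every $x\ne g$, so a positive maximum of $F-J_g^\pi$ can occur only at $g$. Since $|F-V_g|\le\alpha L$ and $J_g^\pi(g)=V_g(g)$, we get $F-J_g^\pi\le\alpha L$ everywhere. Therefore $V_g-J_g^\pi\le2\alpha L=16\beta\delta L$. ∎

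### C.2 Proof of Theorem 3.2

For each of the $k$ pairs $(x,a)$, add a new state $y$ with no incoming transitions, at which every action has transition law $\mathcal P(\cdot|x,a)$. Values at the original states are unchanged, and $V_g(y)=Q_g(x,a)$ for every original goal $g$. Let $Y$ be the set of new states, and use the time reversal of Appendix A.

Put $\xi=\zeta^2/4$, take $\eta_0$ from (4), and set

$$
\eta=\xi\eta_0/6,\qquad r=\lceil16\ln(1/\eta)\rceil,\qquad M=10^{20r}.
$$

Then $r\ge12$ and $M\ge16\eta^{-4}$. Both $1/\eta$ and $M$ are at most $\zeta^{-O(\beta)}$, with an absolute implied constant.

*Step 1: many goals with similar exit laws.* Let $v(g)=\max_{y\in Y}V_g(y)$. If two of the goals have $v\le\zeta$, they form the required pair. We may therefore discard at most one goal and assume $v(g)>\zeta$ for the rest.

For each remaining $g$, the skill $\pi_g$ reaches $g$ from some $y\in Y$ with probability greater than $\xi$. Lemma B.1 gives $h(y,g)>\eta_0$ for that $y$. In particular, $\eta_0<w(g)\le k$.

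Group the goals by $v(g)$, using intervals of length $\xi$, and by $w(g)$, using intervals $[u,2u)$ with $u=2^i\eta_0$. Within each group, choose a maximal set $Z$ that is separated as in Lemma B.3. Then $|Z|\le3k/\eta^2$. Assign each goal $g$ of the group to some $z\in Z$ with $u\|\nu_g-\nu_z\|_\infty\le\eta$. The total number of resulting cells is at most

$$
\lceil1/\xi\rceil\,\big(1+\log_2(k/\eta_0)\big)\cdot3k/\eta^2 .
$$

If $c_1$ is large enough, some cell contains a set $C$ of $M$ goals. All $g,z\in C$ then satisfy

$$
|v(g)-v(z)|\le\xi,\qquad u\le w(g)<2u,\qquad u\|\nu_g-\nu_z\|_\infty\le2\eta.\tag{13}
$$

*Step 2: an inseparable pair.* Choose $g_0\in C$ and $y_0\in Y$ with $h(y_0,g_0)>\eta_0$. By (13), every $z\in C$ has

$$
h(y_0,z)\ge u\,\nu_z(y_0)\ge\eta_0/2-2\eta\ge\eta .
$$

Let $N_C$ count the distinct states of $C$ visited by the behavior chain from $y_0$. The probability of visiting both $z$ and $g$ is at most $h(z,g)+h(g,z)$. Together with (3), this gives

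$$
\eta^2M^2\le(\mathbb EN_C)^2\le\mathbb EN_C^2\le2\sum_{z,g\in C}h(z,g)\le4\sum_{z,g\in C}\hat h(g,z).
$$

Thus, from some start in $C$, the reversed chain visits at least $\eta^2M/4\ge\sqrt M$ states of $C$ in expectation.

Say that $A\subseteq C$ *blocks* a goal if the reversed chain from that goal misses $A$ with probability at most $\eta$. Lemma B.4 provides distinct $g,g'\in C$ such that

$$
A\cup A'=C\ \Longrightarrow\ A\text{ blocks }g\ \text{ or }\ A'\text{ blocks }g'.\tag{14}
$$

*Step 3: a blocking set controls every start in $Y$.* Suppose that $A\subseteq C$ blocks $g$, and fix $y\in Y$. By the strong Markov property and (13),

$$
\hat{\mathbb P}_g(\text{dies at }y\text{ and never visits }A)=\nu_g(y)-\hat{\mathbb E}_g\big[\nu_{\hat x_{T_A}}(y);\,T_A<\infty\big]\le\eta\,\nu_g(y)+2\eta/u .
$$

Multiplying by $w(g)$ and using (2), we get $G_A(y,g)/G(g,g)\le5\eta\le\xi\eta_0$. By Lemma B.2, every supersolution $U$ satisfies

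$$
V_g\le U\text{ on }A\ \Longrightarrow\ V_g\le U+\xi\text{ on }Y.\tag{15}
$$

The same statement holds for $g'$ and any set that blocks $g'$.

*Step 4: partitioning by the value ratio.* For $s\in[0,1]$, let

$$
A_s=\{z\in C:(1-s)V_g(z)\le sV_{g'}(z)\},\qquad A_s'=\{z\in C:(1-s)V_g(z)\ge sV_{g'}(z)\}.
$$

Let $I$ be the set of $s$ for which $A_s$ blocks $g$, and let $I'$ be the set of $s$ for which $A_s'$ blocks $g'$. Supersets of blocking sets are blocking. Hence $I$ is the finite union, over the sets $A$ that block $g$, of the closed sets $\{s:A\subseteq A_s\}$. So $I$ is closed, and likewise $I'$.

Since $A_1=A_0'=C$, both $I$ and $I'$ are nonempty. By (14), they cover $[0,1]$. By connectedness, they share a point $s$.

Exchanging $g$ and $g'$ if necessary, assume $s\le1/2$, and put $\theta=s/(1-s)\in[0,1]$. On $A_s$ we have $V_g\le\theta V_{g'}$. On $A_s'$ we have $\theta V_{g'}\le V_g$, and hence $V_{g'}\le V_g+1-\theta$. Both $\theta V_{g'}$ and $V_g+1-\theta$ are supersolutions, so (15) gives

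$$
V_g\le\theta V_{g'}+\xi\quad\text{and}\quad V_{g'}\le V_g+1-\theta+\xi\qquad\text{on }Y .
$$

The first inequality and (13) imply $v(g')-\xi\le v(g)\le\theta\,v(g')+\xi$. Since $v(g')>\zeta$, it follows that $1-\theta\le2\xi/\zeta=\zeta/2$. Therefore $|V_g-V_{g'}|\le\zeta/2+\xi\le\zeta$ on $Y$. ∎

### C.3 Proof of Theorem 2.2

Run the algorithm of Section 2.3, which takes polynomial time. Put $\Gamma_0=\zeta^{-c_1\beta}\log_2(2n)$ and $\Gamma=4\Gamma_0\ln(2n)$.

*Light pairs exist.* We claim that, for any probability distribution $\mu$ on state-action pairs, any $q\ge2$ goals include distinct $g,g'$ with $\mu(D(g,g'))\le\Gamma/q$.

This is trivial if $q\le2\Gamma_0$. Otherwise, draw $k=\lceil q/\Gamma_0\rceil-1\ge q/(2\Gamma_0)$ independent samples from $\mu$. The probability that they miss some disagreement set of measure greater than $\Gamma/q$ is at most $q^2e^{-k\Gamma/q}\le q^2/(2n)^2<1$. Fix a sample that meets all such sets. Since $q>k\Gamma_0$ and $k\le n$, Theorem 3.2 gives two goals whose disagreement set misses the sample. This proves the claim.

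*Depth.* Each round deactivates at least a quarter of the active goals, so there are at most $L$ rounds. A parent survives the round in which its child is deactivated. Hence the depth is at most $L$.

*Library size.* Consider a round that begins with $q\ge2$ active goals. More than $q/2$ unused goals are available before each pairing. By the claim, each pairing multiplies the total weight by at most $1+2\Gamma/q$. There are at most $q/2$ pairings, so the round multiplies it by at most $e^\Gamma$.

The final total weight is thus at most $Ne^{L\Gamma}$. A state-action pair lying in $j$ of the chosen disagreement sets has weight $2^j$, so $j\le\log_2N+2L\Gamma$. Therefore

$$
|S(x)|\le1+|\mathcal A|\,(\log_2N+2L\Gamma),
$$

which is at most the stated bound for a suitable absolute constant $c$.

*Optimality.* Let $g=g_0,g_1,\dots$ be the plan of $g$, and suppose that $s(x,g)=g_i$. For $j<i$ we have $g_j\notin S(x)$, so $|Q_{g_j}(x,a)-Q_{g_{j+1}}(x,a)|\le\zeta$ for all $a$. Summing gives

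$$
\max_a|Q_g(x,a)-Q_{s(x,g)}(x,a)|\le L\zeta .
$$

Apply Theorem 3.1 with $\delta=L\zeta$, taking $s_1,\dots,s_L$ to be the proper ancestors of $g$, padded with copies of $g$. Its hypothesis holds because $8\beta\delta L=\epsilon/2$. The loss is at most $16\beta L^2\zeta=\epsilon$. ∎

### C.4 Proof of Corollary 2.3

For (i), the penalty is nonnegative, so

$$
\mathbb E_x^{\hat\pi_g}[\gamma^{T_g}]\ge J_g^{\hat\pi_g}(x)\ge J_g^\pi(x)-\epsilon\ge\mathbb E_x^\pi[\gamma^{T_g}]-\kappa/\beta-\epsilon .
$$

For (ii), let $\omega(g)$ be the indicator of the plan of $g$. Give $\phi(x,a)$ the coordinate $\beta Q_{\mathrm{root}}(x,a)$ at the root. At any other $s\in S(x)$, give it the coordinate $\beta(Q_s-Q_{s^-})(x,a)$, where $s^-$ is the nearest proper ancestor of $s$ in $S(x)$. The inner product telescopes to $\beta Q_{s(x,g)}(x,a)$. ∎

### C.5 Proof of Theorem 3.3

*Part (i).* We use a counting argument of the kind familiar from routing [19]. Let $d=\lfloor\beta/4\rfloor-1$ and $k=2^d$, and assume $\gamma^{d+1}\ge0.99$.

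Given $\sigma\in\{0,1\}^{k\times k}$, take starts $x_1,\dots,x_k$ and absorbing goals $g_{j,0},g_{j,1}$ for $1\le j\le k$. Action $a\in\{0,1\}$ at $x_i$ enters a binary decision tree of depth $d$, with its own internal nodes, whose $j$-th leaf is $g_{j,\,a\oplus\sigma_{ij}}$. This uses $2k^2+k\le2^{\beta/2}$ states. Add isolated absorbing states to reach $n$.

Following the unique path from $x_i$ to $g_{j,0}$ earns at least $0.99-(d+1)\ln2/\beta>0.8$. A $1/4$-optimal policy therefore reaches $g_{j,0}$ with probability above $1/2$, so its most likely first action is $\sigma_{ij}$. The strings of the $k$ starts and of the $k$ goals $g_{j,0}$ thus determine $\sigma$. Hence $2kb\ge k^2$, and $b\ge k/2\ge2^{\beta/4-3}$.

*Part (ii).* Take states $y_i,g_i,z_i$ for $i\in\mathbb Z_k$. The two actions at $y_i$ lead to $g_i$ and to $z_i$. From either of these states, both actions lead to $y_{i+1}$. Choose $\gamma$ with $\gamma^{2k}=1/2$.

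Let $p^*_{ij}$ and $p_{ij}$ be the probabilities of moving from $y_i$ to $g_i$ under $\pi_{g_j}$ and $\hat\pi_{g_j}$, respectively. For $i\ne j$, the states $g_i$ and $z_i$ have equal value, so $p^*_{ij}=1/2$. Since $V_{g_j}(z_j)\le\gamma^{2k}=1/2$, the log-odds of $p^*_{jj}$ are at least $\gamma/2\ge0.35$. Thus $p^*_{jj}\ge0.585$.

Start at $y_{j+1}$. Every $y_i$ is visited before $T_{g_j}$, with discount at least $1/2$. Summing (1) along the trajectory and applying Pinsker's inequality gives

$$
\sum_i(p_{ij}-p^*_{ij})^2\le10^{-3}.
$$

Let $\ell_{ij}=\ln\big(p_{ij}/(1-p_{ij})\big)$. Then $\ell_{jj}\ge0.2$, and $|\ell_{ij}|\le5|p_{ij}-1/2|$ for $i\ne j$. Consequently $\sum_{i\ne j}\ell_{ij}^2\le0.025\le\ell_{jj}^2$.

By the log-linear form of the policy, the matrix $(\ell_{ij})$ has rank at most $d$. Divide each column by its diagonal entry. The resulting matrix has trace $k$ and squared Frobenius norm at most $2k$. The standard inequality $\mathrm{rank}\ge\mathrm{trace}^2/\|\cdot\|_F^2$, used in the same way in [20], gives $d\ge k/2$. ∎
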